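# ON THE COST OF USING COORDINATES AS PARAMETERS IN PATH FOLLOWING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The elevator predictor-corrector method follows a regular solution curve of $H(y)=0$, $H:R^N\to R^{N-1}$, by changing one coordinate and solving for the others with Newton's method. We determine the worst-case order of its maximal step when the coordinate is well chosen.

Let $H$ be $C^2$, and let $H'$ have Lipschitz constant $K$ and least singular value $\sigma$ at the current point. With probability at least $3/4$, a suitably drawn random coordinate admits all steps up to an arc length of order $N^{-1/31}\sigma/K$. No choice of coordinate improves the exponent $1/31$ in the worst case. The usual rule, which takes the largest component of the tangent, has exponent $1/2$. If $H$ is real analytic, the random coordinate admits steps of order $1/\gamma$, where $\gamma$ is Smale's invariant, with no dependence on $N$.

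We also treat systems with any number of free variables. Along any prescribed sequence of tangent spaces, a randomized rule maintains well-conditioned free coordinates without looking ahead. Its expected number of exchanges is at most a constant times the sum of the principal angles traversed. The constant is independent of all dimensions, which is impossible for deterministic rules.

AMS (MOS) Subject Classifications - 65H10, 65H20, 65Y20

Key Words - Path-following, local parametrization, Newton's method, step length, volume sampling

## SIGNIFICANCE AND EXPLANATION

A simple way to follow a curve of solutions is to treat one of the unknowns as the parameter, and to switch to another when necessary. With many unknowns, however, every coordinate axis may be almost perpendicular to the curve. The standard theory then guarantees much shorter steps than it does for methods that move along the tangent.

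We show that this loss is real for the customary choice of coordinate, and that a random choice removes nearly all of it. For analytic systems, including polynomial ones, it removes all of it. Under a Lipschitz condition alone, a loss of the thirty-first root of the dimension remains, whichever coordinate is chosen.

## §1. INTRODUCTION

Suppose that a curve $y(p)$, parametrized by arc length, satisfies
$$H(y(p))=0,$$
where $H:R^N\to R^{N-1}$ has a derivative of full rank along the curve. Davidenko's approach [4] uses one fixed coordinate as the parameter. The elevator method [9, 10] uses, at each step, the coordinate $i$ for which $|\dot y_i|$ is largest. Under the name of local parametrization, this choice underlies widely used codes [1, 18].

Garcia and Li [9] studied the convergence of a class of methods containing this one, assuming that $H'$ has a Lipschitz constant $K$. Their steps are fractions of a maximal step, up to which the Newton corrector returns to the curve farther along. They did not estimate the size of that step.

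Step length theories [5, 7] rest on Kantorovich-type estimates for the corrector. Let $\sigma$ be the least singular value of $H'$. For a corrector orthogonal to the tangent, such estimates give an advance of order $\sigma/K$. For the elevator method they give only $|\dot y_i|\sigma/K$, and all the $|\dot y_i|$ may equal $N^{-1/2}$. For analytic systems the natural unit of length is $1/\gamma$ [19], and Hauenstein and Liddell [13] bound the number of steps for Newton homotopies by a length in a $\gamma$-metric. Here too, fixing a coordinate can multiply $\gamma$ by a factor of order $1/|\dot y_i|$.

We draw the coordinate $i$ with probability $\dot y_i^2$, and leave the predictor and the corrector unchanged. Section 2 describes the algorithm and a test that excludes path jumping. It also shows that the largest-component rule can really lose the factor $\sqrt N$. Section 3 proves that the random rule advances by $cN^{-1/31}\sigma/K$ under the hypotheses of [9]. Section 4 shows that this is the worst-case order of the maximal step, even for the best coordinate. Section 5 obtains the advance $c/\gamma$ for analytic systems. We know of no earlier estimate for this method that improves on the factor $N^{-1/2}$.

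Section 6 counts the changes of coordinates when there are $m\ge1$ free variables, as in coordinate partitioning for constrained mechanical systems [20]. Choosing $m$ good coordinates for one subspace is a classical problem [2, 11, 12, 16], and [17] chooses them for a family of tangent spaces known in advance. We show that conditioning within a factor $1+\epsilon$ of the maximal-volume bound can be maintained while the subspace moves, at a rate of exchange that depends on neither $N$ nor $m$.

Several tools are borrowed. Inequality (3.1) is the simplest case of a second-moment formula for volume sampling [6]. Lemma 3.2 is the chaining argument of Kolmogorov and Dudley [8]. The trees of Section 5 are those of Butcher's expansions [3]. Section 6 uses a domination theorem of Lyons [14]. Transport distances between determinantal measures were compared with the trace norm by Lyons and Thom [15].

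As in [9], arithmetic is exact and the corrector is run to its limit.

## §2. A RANDOMIZED ELEVATOR ALGORITHM

Let $H:R^N\to R^{N-1}$ be $C^2$. Let $y(p)$ be a maximal curve of regular zeros of $H$, with $\|\dot y\|=1$, which is to be followed over $[p^0,\bar p]$. Unless marked otherwise, norms are Euclidean norms or the induced operator norms. The Lipschitz condition, when assumed, is
$$\|H'(z)-H'(z')\|\le K\|z-z'\|\qquad(z,z'\in R^N).\tag{2.1}$$
We write $\sigma(y)=\|H'(y)^+\|^{-1}$, where $+$ denotes the pseudoinverse. The subscript $-i$ deletes the $i$th coordinate or column, and $e_i$ is the $i$th unit vector.

Let $y=y(p)$, $\tau=\dot y(p)$ and $\tau_i\ne0$. The *elevator step* of size $h>0$ consists of the predictor
$$z^0=y+h\tau_ie_i\tag{2.2}$$
and the correctors
$$z^{j+1}_{-i}=z^j_{-i}-H'_{-i}(z^j)^{-1}H(z^j),\qquad z_i^{j+1}=z_i^j.\tag{2.3}$$
To first order, $h$ is the arc length gained.

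Call $h$ *admissible* if the iterates are defined and converge to a point $y(p')$, with $p'>p$ and $\dot y_i\neq0$ on $[p,p']$. The *maximal step* is
$$s_i(y)=\sup\{s:\text{ every }h\in(0,s]\text{ is admissible}\}.$$
Thus $|\tau_i|s_i$ plays the role of $\Delta p_k$ in [9]. We forbid passing a turning point of $y_i$. We omit the side condition in [9] that the corrector converge from a whole ball of starting points.

**The algorithm.** A step function $s(y)>0$ is given. At $y$, draw $i$ with probability $\tau_i^2$ and try the step of size $s=s(y)$. Accept its limit if the iterates are defined and
$$\|z^1-y-s\tau\|\le s/4,\qquad \|z^{j+1}-z^j\|\le2^{-j}s/4\quad(j\ge1).\tag{2.4}$$
At the first violation, abandon the trial and draw again. The tangent at each new point is oriented by the signed minors of $H'$, as in [9].

Call $r$ a *safe radius* at $y$ if
$$\|H'(y)^+H''(z)\|\le1/r\quad\text{for }\|z-y\|\le r/2.$$
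Any smaller radius is then also safe. Under (2.1), $\sigma(y)/K$ is safe.

Replacing $H$ by $F(z)=r^{-1}H'(y)^+H(y+rz)$ only translates and rescales the Newton iterates. We call this *normalizing*. After it, $y=0$ and $r=1$. Writing $z=x\tau+w$ with $w\perp\tau$, we have
$$F(z)=w+R(z),\qquad R(0)=0,\quad R'(0)=0,\quad \|R''(z)\|\le1\ \text{ for }\|z\|\le\tfrac12.$$

**Lemma 2.1.** After normalizing, there is a $C^2$ map $f:[-\frac14,\frac14]\to\tau^\perp$ with $f(0)=f'(0)=0$ and $\|f''\|\le2$ such that $\varphi(x)=x\tau+f(x)$ is an arc of the path. This arc contains all zeros with $\|z\|\le\frac14$. A step of size $s\le\frac16$ that passes (2.4) ends at a point $y(p')$ with $s/2\le p'-p\le2s$.

*Proof:* For $|x|,\|w\|\le\frac14$ we have $\|R'\|\le8^{-1/2}$ and $\|R\|\le\frac1{16}$. Hence $w\mapsto-R(x\tau+w)$ has a unique fixed point $f(x)$ in $\|w\|\le\frac14$. The resulting zero is regular, and $f$ is $C^2$.

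Differentiating $f=-R(\varphi)$ gives $\|f'\|^2\le\|\varphi'\|^2/8$, so $\|\varphi'\|^2\le8/7$. Differentiating again gives $\|f''\|\le8/7+8^{-1/2}\|f''\|$, so $\|f''\|\le2$.

Under (2.4) the iterates converge to a point within $s/2$ of $s\tau$. This point is a zero, since $F(z^j)=-F'(z^j)(z^{j+1}-z^j)$. It is therefore $\varphi(x)$ for some $x\in[s/2,3s/2]$. ∎

**Proposition 2.2.** Suppose that $s$ is continuous and that, at each point $y$ of the path,

(i) $6s(y)$ is a safe radius;

(ii) $s(y')\le2s(y)$ for points $y'$ of the path with $\|y'-y\|\le2s(y)$;

(iii) a trial is accepted with probability at least $3/4$.

Then every accepted step moves forward along the path. The algorithm reaches or passes $y(\bar p)$ after at most
$$1+4\int_{p^0}^{\bar p}\frac{dp}{s(y(p))}$$
accepted steps. The expected number of trials is at most $4/3$ times this bound.

*Proof:* By Lemma 2.1 and (ii), the integral of $1/s$ over an accepted step is at least $1/4$. The last assertion follows from (iii). ∎

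The next proposition shows why we change the rule for choosing $i$.

**Proposition 2.3.** For $N\ge8$ there is a system with $K=1$ and $\sigma\ge1$, and an arc of length at most 2, on which the largest-component rule needs at least $\sqrt N/60$ steps. This holds for any step sizes, provided that each step is admissible or passes (2.4).

*Proof:* Put $u=N^{-1/2}(1,\dots,1)$, $x=u\cdot y$, $\omega=\sqrt{N/6}$ and
$$g(x)=\frac2{\omega\sqrt N}\sum_{k=1}^3\sin\Big(\omega x+\frac{2\pi k}3\Big)e_k\in u^\perp.$$
Let $H(y)=y-xu-g(x)$, with values in $u^\perp\cong R^{N-1}$. Then $\|g''\|=1$ and $\sigma\ge1$. The curve $xu+g(x)$, $0\le x\le1$, has speed $\lambda=(1+6/N)^{1/2}\le4/3$.

One of the three cosines in $g'$ is always at least $1/2$. So the rule selects some $i\le3$ with $\tau_i\ge2/(\lambda\sqrt N)$. This component vanishes in every period. Hence an admissible step increases $x$ by $\Delta x\le2\pi/\omega$.

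For a step passing (2.4), we have $\Delta x\le s/\lambda+s/2$. Comparing $i$th coordinates gives $2s/\lambda\le\Delta x+4/\omega$. Hence $s\le16/\omega$ and $\Delta x\le24/\omega$. In either case $\Delta x\le60/\sqrt N$. ∎

## §3. CONVERGENCE UNDER A LIPSCHITZ CONDITION

Our first theorem uses only the hypotheses of [9].

**Theorem 3.1.** There is an absolute constant $c\in(0,\frac16]$ with the following property. Let $H$ be $C^2$ and satisfy (2.1). Let $y=y(p)$ and
$$s=cN^{-1/31}\sigma(y)/K.$$
Draw $i$ with probability $\tau_i^2$. Then, with probability at least $3/4$, every $h\in(0,s]$ is admissible and gains an arc length between $h/2$ and $2h$, and the step $h=s$ passes (2.4).

Consequently the algorithm, with this step function, follows the path in an expected number of trials
$$O\Big(1+N^{1/31}\int_{p^0}^{\bar p}\frac K{\sigma(y(p))}\,dp\Big).$$

The coordinate enters the corrector through the functional $\ell(z)=z_i/\tau_i$. Its norm $1/|\tau_i|$ is large. For each *fixed* vector $z$, however,
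$$\mathbb E\,\ell(z)^2=\sum_{\tau_i\ne0}z_i^2\le\|z\|^2.\tag{3.1}$$
The difficulty is that the Newton iterates depend on $i$. We shall therefore bound $\ell$ on fixed sets that contain, up to a small error, every point the iterates can reach. For this we need a lemma.

**Lemma 3.2.** Let $g:D\to R^N$ be 1-Lipschitz on a metric space $D$, with $\|g\|\le d$. Suppose that $\Omega\subset D$ can be covered by $n(\rho)$ sets of diameter at most $\rho$. For any $\rho_0>0$ there is a random variable $Y\ge0$ such that
$$|\ell g(\zeta)|\le Y+\frac{2\rho_0+\operatorname{dist}(\zeta,\Omega)}{|\tau_i|}\quad(\zeta\in D),\qquad \mathbb EY\le2\sum_\rho\rho\sqrt{n(\rho)}.$$
The sum is over those $\rho=2^{-k}d$, $k\ge0$, that are at least $\rho_0$.

*Proof:* If $d<\rho_0$, take $Y=0$. Otherwise, for each $\rho$ in the sum choose a $\rho$-net of $\Omega$ with at most $n(\rho)$ points. Link each point of each net after the first to a point of the preceding net, within distance $2\rho$.

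Let $Y$ be the maximum of $|\ell g|$ on the first net, plus the sum, over the later nets, of the largest absolute increment of $\ell g$ along a link. By (3.1), the maximum of $|\ell|$ on $n$ fixed vectors of norm at most $2\rho$ has expectation at most $2\rho\sqrt n$. This bounds $\mathbb EY$.

On the last net, $|\ell g|\le Y$. Every point of $\Omega$ is within $2\rho_0$ of that net, and $\|\ell\|=1/|\tau_i|$. ∎

*Proof of Theorem 3.1.* Normalize with $r=\sigma(y)/K$. Put $\delta=1/(10\sqrt N)$ and define $s$ by
$$s^{31/2}=\kappa^3\delta.\tag{3.2}$$
Here $\kappa<1$ is a small absolute constant, chosen last. Then $s=cN^{-1/31}$, and $s\to0$ with $\kappa$, uniformly in $N$. The sign $\lesssim$ hides constants independent of $H$, $N$, $\kappa$, $h$ and the iteration number.

**Step 1. The corrector.** Write $z=\varphi(x)+v$, with $v\perp\tau$ and $|x|,\|v\|\le\frac1{10}$. Define
$$\alpha(x,v)=v-F_w(z)^{-1}F(z),\qquad \beta(x,v)=-F_w(z)^{-1}F_x(z)-f'(x).$$
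These maps are $C^1$ and vanish at $v=0$. Moreover,
$$\|\beta'\|\lesssim1,\qquad\|\alpha'\|\lesssim\|v\|.\tag{3.3}$$
For the second bound, note that the variation of $v$ cancels when $\alpha$ is differentiated. Each remaining term contains $F(z)$ or $F'(z)\varphi'(x)$, and both are $O(\|v\|)$.

The solutions $z'=x'\tau+w'$ of $F(z)+F'(z)(z'-z)=0$ form the line
$$w'=f(x)+\alpha+(x'-x)(f'(x)+\beta).\tag{3.4}$$
Put $Q(x,x')=f(x')-f(x)-(x'-x)f'(x)$. On the line (3.4), the new offset $w'-f(x')$ equals
$$G(x,v,x')=\alpha(x,v)+(x'-x)\beta(x,v)-Q(x,x').$$
By (3.3),
$$\|G\|\lesssim\eta^2,\quad\|G'\|\lesssim\eta\qquad\text{where }\|v\|\le\eta,\ |x'-x|\le\eta.\tag{3.5}$$

The corrector intersects (3.4) with the hyperplane $\ell z'=h$. Write $z^j=\varphi(x_j)+v_j$ and $\Delta_j=x_{j+1}-x_j$. Let $\alpha_j,\beta_j$ be the values of $\alpha,\beta$ at $(x_j,v_j)$. Since $\ell\tau=1$ and $\ell z^j=h$,
$$\Delta_j=\frac{\ell v_j-\ell\alpha_j}{1+\ell f'(x_j)+\ell\beta_j},\qquad v_{j+1}=G(x_j,v_j,x_{j+1}).\tag{3.6}$$
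The matrix $H'_{-i}(z^j)$ is nonsingular exactly when the denominator is nonzero.

**Step 2. The curve and the first iterate.** By (3.1) and Markov's inequality, with probability at least $0.98$ we have
$$|\tau_i|\ge\delta,\qquad\int_{-3s}^{3s}(\ell f'')^2\,dx\le2400\,s.$$
Assume this from now on. For $|x|,|x'|\le3s$, the Cauchy-Schwarz inequality gives
$$|\ell f'(x)|\lesssim s,\qquad|\ell f(x)|\lesssim s^2,\qquad|\ell Q(x,x')|\lesssim s^{1/2}|x'-x|^{3/2}.\tag{3.7}$$

Let $0<h\le s$. Then $\|z^0\|\le s|\tau_i|$. So the line (3.4) at $z^0$ has the form $w'=a+x'b$, with $\|a\|\lesssim s^2\tau_i^2$ and $\|b\|\lesssim s|\tau_i|$. Therefore $z^1$ is defined, and $x_1=(h-\ell a)/(1+\ell b)=h+O(s^2)$. It follows that
$$\|z^1-h\tau\|\lesssim s^2,\qquad\|v_1+f(x_1)\|\lesssim s^2|\tau_i|,\qquad|\ell v_1|\lesssim s^2.\tag{3.8}$$

**Step 3. The reachable sets.** Put
$$\eta_0=s,\quad\eta_1=B_1s^2,\quad\eta_2=B_2s^{7/2},\quad\eta_3=B_3s^{23/4},\quad\eta_{j+1}=\eta_j/2\ \ (j\ge3).$$
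The absolute constants $B_1,B_2,B_3\ge1$ will be chosen in this order. Our aim is to prove $|\Delta_j|\le\eta_j$ for all $j\ge1$.

Put $d_j=C_0\eta_{j-1}^2$, where the absolute constant $C_0\ge4$ is large enough for the first bound in (3.5) and for $\|v_1\|\le d_1$. Take $B_1\ge C_0$. For small $\kappa$ we then have $d_j\le\eta_j$ and $\sum_{j\ge1}\eta_j\le s$.

Define the following sets, which depend on neither $i$ nor $h$:
$$\begin{aligned}
\Omega_1&=\{(x,-f(x)):|x|\le2s\},\\
\Omega_{j+1}&=\{(x',G(x,v,x')):(x,v)\in\Omega_j,\ |x'-x|\le\eta_j\}&&(j=1,2,3),\\
\Omega_{j+1}&=\{(x',-Q(x,x')):|x|,|x'|\le3s,\ |x'-x|\le\eta_j\}&&(j\ge4).
\end{aligned}$$
Each $\Omega_j$ lies in $D_j=\{|x|\le3s,\ \|v\|\le d_j\}$.

Suppose that $|\Delta_k|\le\eta_k$ for $1\le k<j$. Then $(x_j,v_j)\in D_j$, and
$$\operatorname{dist}((x_j,v_j),\Omega_j)\lesssim|\tau_i|\cdot\begin{cases}s^2,&j=1,\\ s^4,&j=2,3,4,\\ s,&j\ge5.\end{cases}\tag{3.9}$$
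For $j\le4$ this follows from (3.8) and the Lipschitz bound in (3.5). For $j\ge5$ we use
$$\|v_j+Q(x_{j-1},x_j)\|\lesssim\eta_{j-1}d_{j-1}\lesssim s^{69/4}\le s\delta.$$

Let $n_j$ be the covering number of $\Omega_j$. We claim that for $j\le4$ and $0<\rho\le s$,
$$n_j(\rho)\lesssim\frac s\rho\prod_{k=1}^{j-1}\Big(1+\frac{\eta_k^2\,\eta_{k+1}\cdots\eta_{j-1}}\rho\Big).\tag{3.10}$$
This is clear for $j=1$. To pass to $j+1$, first let $\rho\le\eta_j^2$. Cover $\Omega_j$ by sets of diameter $\rho/\eta_j$. For each such set, $x'$ ranges over an interval of length at most $3\eta_j$. Cut that interval into pieces of length $\rho$. By (3.5), this covers $\Omega_{j+1}$ by
$$O\big(n_j(\rho/\eta_j)\,\eta_j/\rho\big)$$
sets of diameter $O(\rho)$. If $\rho>\eta_j^2$, it is enough to cut the range of $x'$. Rescaling $\rho$ by a constant proves (3.10).

For $j\ge5$, the same argument gives $n_j(\rho)\lesssim s\eta_{j-1}^2/\rho^2$ when $\rho\le d_j$.

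**Step 4. Bounds for $\ell$.** By (3.3), Lemma 3.2 applies on $D_j$ to fixed multiples of $\beta$ and of $\alpha/d_j$. We use the following cutoffs. The last column is valid for $\rho_0\le\rho\le d_j$, up to a constant.

| $j$ | $\rho_0$ | bound for $\rho\sqrt{n_j(\rho)}$ |
|---|---|---|
| $1$ | $s^2\delta$ | $(s\rho)^{1/2}$ |
| $2$ | $s^3\delta$ | $s^{5/2}$ |
| $3$ | $\kappa\delta$ | $s^4+(s^{31/2}/\rho)^{1/2}$ |
| $4$ | $\kappa\delta$ | $s^{15/4}$ |
| $\ge5$ | $\kappa\delta$ | $s^{1/2}\eta_{j-1}$ |

For $j=3$, the numerators in (3.10) have orders $s$, $s^7$ and $s^{15/2}$. Their product is $s^{31/2}$, and this is the reason for (3.2).

For $j=4$, they have orders $s$, $s^{23/2}$, $s^{51/4}$ and $s^{53/4}$. Since $\rho\ge s^{31/2}$, the factors containing the last two contribute $O(s^{-5})$.

Each sum in Lemma 3.2 has $O(\log(1/s))$ terms. The sum for $j=1$ is geometric and is $O(s^{3/2})$. The second part of the sum for $j=3$ is geometric and is $O(\kappa)$. The sums for $j\ge5$ are summable over $j$.

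Apply Markov's inequality to the variables $Y$ for $j=1$, to those for $j=2$, and to their total over $j\ge3$. Outside a further event of probability $0.03$, we obtain from (3.9) the following statement. For every $h\in(0,s]$ and $j\geq1$, if $|\Delta_k|\le\eta_k$ for $1\le k<j$, then
$$|\ell\beta_j|+\frac{|\ell\alpha_j|}{d_j}\lesssim M_j,\tag{3.11}$$
where
$$M_1=s^{3/2},\qquad M_2=s^{5/2}\log(1/s),\qquad M_j=\kappa+s\quad(j\ge3).$$
The constant in (3.11) involves only those $B_k$ with $k<j$.

**Step 5. The induction.** For small $\kappa$, (3.7) and (3.11) make the denominator in (3.6) at least $1/2$. Hence
$$|\Delta_j|\lesssim|\ell v_j|+d_jM_j.$$
Once $|\Delta_j|\le\eta_j$ is known, they also give
$$|\ell v_{j+1}|\lesssim\eta_jM_j+s^{1/2}\eta_j^{3/2}.$$

By (3.8), $|\Delta_1|\lesssim s^2$. This fixes $B_1$.

Next, $|\ell v_2|\lesssim s^{7/2}$, so $|\Delta_2|\lesssim s^{7/2}$. This fixes $B_2$.

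Next, $|\ell v_3|\lesssim s^6\log(1/s)+s^{23/4}$, so $|\Delta_3|\lesssim s^{23/4}$. This fixes $B_3$.

For $j\ge3$ we get $|\Delta_{j+1}|\lesssim(\kappa+s)\eta_j$. For small $\kappa$, this gives $|\Delta_{j+1}|\le\eta_{j+1}$.

Thus all iterates are defined, and $\|z^{j+1}-z^j\|\lesssim\eta_j\lesssim2^{-j}s^2$ for $j\ge1$. Together with (3.8), this gives (2.4) when $h=s$.

The limit is a point $\varphi(x)$ with $|x|\le3s$ and $x+\ell f(x)=h$. By (3.7), $x=h(1+O(s))$, and $\varphi_i'=\tau_i(1+\ell f')$ does not vanish on the way. So $h$ is admissible and gains the stated arc length.

Finally, $\sigma/K$ is a 1-Lipschitz function of $y$, so Proposition 2.2 applies. ∎

## §4. SHARPNESS OF THE EXPONENT

In the preceding proof, the third iterate ranges over a box with sides $s$, $s^7$ and $s^{15/2}$. We now send the third iterates for different coordinates to different points of such a box, and place a singularity at each point.

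**Theorem 4.1.** There is an absolute constant $C$ with the following property. For all large $N$ there is a $C^\infty$ map $H:R^N\to R^{N-1}$ satisfying (2.1), with a regular zero at $0$, such that
$$s_i(0)\le CN^{-1/31}\sigma(0)/K\qquad\text{for every }i\text{ with }\tau_i\neq0.$$
More precisely, for each such $i$ there is a step size below this bound for which the Newton equation at $z^3$ has no solution.

*Proof:* We may assume that $P=N-2$ is even, since otherwise we can adjoin one unknown with the equation that it be zero. Put
$$\delta=P^{-1/2},\qquad s=P^{-1/31},\qquad\tau=\delta(1,\dots,1)\in R^P.$$
Thus $s^{31/2}=\delta$.

The unknowns are $\xi\in R^P$ and $u,t\in R$. Write $x=\tau\cdot\xi$ and $q=u-x^2$. The system is
$$q=0,\qquad t-xq=0,\qquad\xi-x\tau-\delta g(x,u,t)=0.\tag{4.1}$$
Here $g=(g_1,\dots,g_P)$ will satisfy $\sum g_i=0$ and vanish for $x\le s$. So the last expression takes values in $\tau^\perp\cong R^{P-1}$. To obtain (2.1) globally, multiply $xq$ by a fixed compactly supported cutoff in $(x,u)$, equal to 1 for $|x|,|u|\le1$. At the origin, $\sigma=1$ and the tangent is $(\tau,0,0)$.

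Consider the step of size $h$ with the coordinate $\xi_i$. The variables $(x,u,t)$ then follow Newton's method for
$$q=0,\qquad t-xq=0,\qquad x+g_i(x,u,t)=h,\tag{4.2}$$
starting from $(h\delta^2,0,0)$. Indeed, the remaining linearized equations merely determine $\xi$. With $\Delta_j=x_{j+1}-x_j$, the first two linearized equations give
$$q_{j+1}=-\Delta_j^2,\qquad t_{j+1}=q_j\Delta_j.\tag{4.3}$$

**The targets.** In the variables $(x,q,t)$, consider the box
$$[2s,3s]\times[-2s^7,-s^7]\times[-2s^{15/2},-s^{15/2}]$$
and its translate by $4s$ in $x$. A grid of mesh $\delta$ based at a corner has at least $s^{31/2}/\delta^3=P$ points in each box. At most $8sP$ grid points have their $x$ in any given interval of length $s^2$.

Choose distinct grid points $T_1,\dots,T_P$, half of them in each box. Pair each index $i$ with an index $i'$ from the other box. Write
$$T_i=(X_i,-b_i^2,-a_i^2b_i),\qquad a_i,b_i>0.$$
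Then $0.8s^2\le a_i\le2s^2$ and $s^{7/2}\le b_i\le2s^{7/2}$.

**The functions.** Let $\theta$ be smooth, equal to 1 on $[\frac32,\frac72]$, and supported in $(1,4)$. Put $\theta_i(x)=\theta(x/s)$ for the first box and $\theta_i(x)=\theta(x/s-4)$ for the second. Let $\chi$ be smooth, equal to 1 on $[-\frac14,\frac14]$, and supported in $(-\frac12,\frac12)$. Define
$$\psi_i=-a_i\theta_i(x)-b_i\,\chi\Big(\frac{x-X_i}{s^2}\Big)+(\delta+X_i-x)\,\chi\Big(\frac{\|(x,q,t)-T_i\|}\delta\Big),$$
and put $g_i=\psi_i-\psi_{i'}$.

We estimate the second derivatives at any fixed point. Those of the first terms are $O(1)$. Those of the second terms are $O(s^{-1/2})$, and at most $8sP$ of them are nonzero. Those of the third terms are $O(1/\delta)$, and at most one is nonzero. Hence
$$\|\delta g''\|^2\lesssim P^{-1}\big(P+s^{-1}\cdot sP+\delta^{-2}\big)\lesssim1.$$
So (2.1) holds with an absolute constant $K$.

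**The iterates.** Take $h=X_i-a_i-b_i\le7s$. Since $g$ vanishes near $z^0$, we have $x_1=h$. The iterates $z^1,z^2,z^3$ found below all lie where $\theta_i=1$, outside the support of $\psi_{i'}$.

The third term of $\psi_i$ vanishes unless $q\ge-3s^7$, whereas $q_1\le-s^2$. The second term also vanishes near $z^1$, since $X_i-x_1\ge0.8s^2$. Thus $g_i=-a_i$ near $z^1$, and
$$x_2=X_i-b_i,\qquad q_2=-a_i^2.$$

For large $N$, it follows that $g_i=-a_i-b_i$ near $z^2$. Hence $x_3=X_i$. By (4.3),
$$(x_3,q_3,t_3)=T_i.$$

Near this point, $x+g_i$ is identically $h+\delta$. The linearization of the last equation of (4.2) is therefore $\delta=0$, which has no solution. ∎

In this example every coordinate $\xi_i$ increases along the whole curve, since on the curve the derivative of $g_i$ with respect to $x$ is $O(s)$. So the loss comes from the corrector, and not from turning points. The theorem bounds the maximal step. It does not say that every longer step fails.

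## §5. CONVERGENCE FOR ANALYTIC SYSTEMS

Let $H$ be real analytic on $R^N$ and not affine. Following [19], put
$$\gamma(y)=\sup_{k\ge2}\Big\|H'(y)^+\frac{H^{(k)}(y)}{k!}\Big\|^{1/(k-1)}.$$

**Theorem 5.1.** Let $y=y(p)$ and $0<s\le1/(1000\gamma(y))$. Draw $i$ with probability $\tau_i^2$. Then, with probability at least $3/4$, every $h\in(0,s]$ is admissible and gains an arc length between $h/2$ and $2h$, and the step $h=s$ passes (2.4).

Consequently the algorithm, with $s(y)=1/(1000\gamma(y))$, follows the path in an expected number of trials at most
$$\frac43\Big(1+4000\int_{p^0}^{\bar p}\gamma(y(p))\,dp\Big).$$
A constant upper bound for $\gamma$ along the path may be used in place of $\gamma$, in both the algorithm and this estimate.

The proof constructs a norm in which the chosen hyperplane is uniformly transversal to the curve. Translate and rescale so that $y=0$ and $\gamma(y)=1$. Then
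$$F(z)=w+\sum_{k\ge2}R_k(z,\dots,z)\qquad(\|z\|<1),$$
where the $R_k$ are symmetric multilinear maps of norm at most 1.

**Lemma 5.2.** With probability at least $3/4$, there is a norm $\|\cdot\|_*$ on $R^N$ such that

(i) $\|z\|\le\|z\|_*$ and $|\ell z|\le\|z\|_*$ for all $z$;

(ii) $\|\tau\|_*\le1$ and $\|\tau_ie_i\|_*\le1$;

(iii) $\|R_k(z_1,\dots,z_k)\|_*\le5^{k-1}\prod_j\|z_j\|_*$ for all $k\ge2$.

*Proof:* Consider finite ordered rooted trees in which every inner vertex has at least two children. Let $|T|$ be the number of leaves of $T$. To the single leaf assign the vector $\tau$. To a tree whose root has the subtrees $T_1,\dots,T_k$, assign
$$v_T=R_k(v_{T_1},\dots,v_{T_k}).$$
These vectors have norm at most 1 and do not depend on $i$.

The increasing map $t\mapsto\frac1{25}+\frac{t^2}{1-t}$ sends $[0,\frac1{20}]$ into itself. By induction on the height of the trees, $\sum_T25^{-|T|}\le\frac1{20}$. Since $\ell\tau=1$, (3.1) now shows that the inequalities
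$$|\ell v_T|\le5^{|T|-1}\quad\text{for all }T\tag{5.1}$$
fail with probability at most $\sum_{|T|\ge2}25^{1-|T|}\le\frac14$.

Assume (5.1). Using finite sums, define
$$\|z\|_*=\inf\Big\{\sum_T|c_T|\,5^{|T|-1}+\frac{\|z'\|}{|\tau_i|}\ :\ z=\sum_Tc_Tv_T+z'\Big\}.$$
Properties (i) and (ii) follow directly.

For (iii), expand by multilinearity. A term whose arguments are all tree vectors is again a tree vector, with weight
$$5^{\sum|T_j|-1}=5^{k-1}\prod_j5^{|T_j|-1}.$$
Any other term has at least one remainder $z'$ among its arguments. Its Euclidean norm is at most the product of the Euclidean norms of its arguments. Regarded as a remainder, it therefore costs at most the product of their costs. ∎

*Proof of Theorem 5.1.* Take the norm of Lemma 5.2, and let $0<h\le10^{-3}$. Put
$$\Phi(z)=z-h\tau+\Psi(z),\qquad\Psi(z)=(I-\tau\ell)\sum_{k\ge2}R_k(z,\dots,z).$$
Then $\Phi=(I-\tau\ell)F+\tau(\ell z-h)$ is an invertible linear transform of $(F,\ell z-h)$. So (2.3) is Newton's method for $\Phi$.

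We have $\|I-\tau\ell\|_*\le2$. On the ball $\|z\|_*\le2h$, property (iii) therefore gives
$$\|\Psi''\|_*\le\frac{20}{(1-10h)^3}\le21,\qquad\|\Psi'\|_*\le\frac1{20},\qquad\|\Psi\|_*\le\frac h{20}.$$
By the contraction principle, $\Phi$ has a unique zero $z(h)$ in this ball, and $\|z(h)-h\tau\|_*\le h/20$.

Let $\epsilon_j=\|z^j-z(h)\|_*$. By (ii), $z^0$ lies in the ball and $\epsilon_0\le2.05h$. While $z^j$ is in the ball, $\epsilon_{j+1}\le12\epsilon_j^2$. Hence $\epsilon_1\le0.06h$, all iterates stay in the ball, and they converge quadratically. By (i), the test (2.4) holds when $h=s$.

The zeros $z(h)$ form a $C^1$ arc from $0$ on which $H'_{-i}$ is nonsingular. Its velocity $(I+\Psi')^{-1}\tau$ is within $1/19$ of $\tau$. This proves admissibility and the bound on arc length.

It remains to check (i) and (ii) of Proposition 2.2. In the present scale, $\|F''(z)\|\le2(1-\|z\|)^{-3}$. So $1/(4\gamma(y))$ is a safe radius, which gives (i).

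For (ii), which is trivial for a constant step, let $\|y'-y\|\le0.002/\gamma(y)$. We may assume that $\gamma(y')\le\gamma(y)$. Put $B=H'(y')^+$. Expanding about $y'$ shows that $BH'(y)$ is within $0.005$ of the identity on the range of $B$, and that
$$\|BH^{(k)}(y)/k!\|\le\gamma(y')^{k-1}(0.998)^{-k-1}.$$
The first fact gives $\|H'(y)^+v\|\le1.01\|Bv\|$ for all $v$. With the second, it gives $\gamma(y)\le2\gamma(y')$. ∎

The norm $\|\cdot\|_*$ serves only in the proof. The algorithm never computes it.

## §6. THE NUMBER OF CHANGES OF COORDINATES

The algorithm above draws a new coordinate at each step. We now ask how rarely the coordinates can be changed, if the only requirement is that they remain well conditioned. We allow $H:R^N\to R^{N-m}$, with any $1\le m<N$.

At a regular zero, let $V=\ker H'$. Call a set $S$ of $m$ indices *free* for $V$ if $V$ is a graph over these coordinates. Equivalently, $H'_{-S}$ is nonsingular. The slope of the graph is
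$$X_S=-(H'_{-S})^{-1}H'_S.$$
A submatrix of maximal volume gives $\|X_S\|_F^2\le m(N-m)$, where $\|\cdot\|_F$ is the Frobenius norm [11, 12]. For $m=1$ this is the inequality $|\dot y_i|\ge N^{-1/2}$ of [9].

Let $V_0,\dots,V_n$ be $m$-dimensional subspaces of $R^N$, such as the tangent spaces at successive points of a path. They are fixed in advance but revealed one at a time. An *online rule* chooses a free set $S_k$ for $V_k$ before seeing $V_{k+1}$. It makes $\sum_k|S_{k+1}\setminus S_k|$ *exchanges*.

Let $\theta_k\in R^m$ be the vector of principal angles between $V_k$ and $V_{k+1}$, and put
$$L_1=\sum_k\|\theta_k\|_1,\qquad L_2=\sum_k\|\theta_k\|_2\le L_1.$$
For successive tangent lines of a curve, $L_1$ is at most its total curvature.

**Theorem 6.1.** Let $0<\epsilon\le1$.

(i) There is a randomized online rule such that, with probability one,
$$\|X_{S_k}\|_F^2\le(1+\epsilon)m(N-m)\quad\text{for all }k,$$
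and whose expected number of exchanges is at most $L_1+56\epsilon^{-2}L_2$.

(ii) There are sequences with arbitrarily large $L_1$ on which every choice of free sets makes at least $2L_1/\pi$ exchanges.

(iii) For every deterministic online rule, there are sequences with arbitrarily large $L_1$ on which it makes at least $\sqrt{N-m+1}\,L_1/\pi$ exchanges.

We need two lemmas. Give the $m$-subsets the metric $|S\setminus S'|$. For probability measures on them, let $W$ be the least expected distance in a coupling. By Kantorovich duality, $W$ is also the largest difference between the expectations of a 1-Lipschitz function.

If the columns of $U$ are an orthonormal basis of $V$, put $\mu_V(S)=(\det U_S)^2$. By the Cauchy-Binet formula, this is a probability measure. We use the following result of Lyons [14, Theorem 6.2], in its coupling form: *if $Z\subset V$, then $\mu_Z$ and $\mu_V$ can be coupled so that the first set is contained in the second.*

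**Lemma 6.2.** If $\theta$ is the vector of principal angles between $V$ and $V'$, then
$$W(\mu_V,\mu_{V'})\le\|\theta\|_1,\qquad\|\sqrt{\mu_V}-\sqrt{\mu_{V'}}\|_2\le\|\theta\|_2.$$

*Proof:* Rotate the principal vectors one at a time. It is then enough to prove the first bound for the pair $V(t),V(-t)$, with $0\le t\le\pi/4$, where
$$V(t)=Z\oplus\operatorname{span}(a\cos t+b\sin t).$$
Here $\dim Z=m-1$, and $a,b$ are orthonormal vectors perpendicular to $Z$.

Each minor is linear in $(\cos t,\sin t)$. Therefore
$$\mu_{V(t)}-\mu_{V(-t)}=\sin2t\,\big(\mu_{V(\pi/4)}-\mu_{V(-\pi/4)}\big).$$
By Lyons's theorem, the two measures on the right can be coupled so that both sets contain a common set of $m-1$ elements. Their distance is thus at most 1. By duality, the two measures on the left have distance at most $\sin2t\le2t$.

For the second bound, take $U,U'$ to consist of principal vectors. Then
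$$\sum_S(\det U_S-\det U'_S)^2=2-2\prod_j\cos\theta^{(j)}\le\|\theta\|_2^2,$$
where the $\theta^{(j)}$ are the components of $\theta$. ∎

The measure $\mu_V$ may give weight to badly conditioned sets. The next lemma removes this weight by exchanges, in a way that varies slowly with the measure.

Each $m$-subset has $M=m(N-m)$ neighbours at distance 1. Let $A$ be the operator that averages a function over these neighbours. It is symmetric and doubly stochastic.

**Lemma 6.3.** Let $0<\lambda<1$. To each probability measure $\mu$ one can assign a probability measure $\nu$, supported on $\{\mu>\lambda A\mu\}$, so that for any two measures $\mu,\mu'$,
$$W(\nu,\nu')\le W(\mu,\mu')+\frac{14}{(1-\lambda)^2}\|\sqrt\mu-\sqrt{\mu'}\|_2.$$

*Proof:* Put $a=A\mu$ and $g=\min(\mu/a,\lambda)$, with $g=\lambda$ where $a=0$. Thus $ag=\min(\mu,\lambda a)$. By contraction in the maximum norm, the equation
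$$u=g(1+Au)$$
has a unique solution, and $0\le u\le\lambda/(1-\lambda)$.

Send the mass $J(S,T)=u(S)\mu(T)/M$ from each set $S$ to each neighbour $T$. The inflow is $\mu Au$ and the outflow is $ua$. So $\mu$ becomes
$$\nu=\mu+\mu Au-ua=(1+Au)\max(\mu-\lambda a,0).$$
This is a probability measure with the required support. For any function $\phi$,
$$\sum_S(\nu-\mu)(S)\,\phi(S)=\sum_{S,T}J(S,T)\big(\phi(T)-\phi(S)\big).$$
By duality,
$$W(\nu,\nu')\le W(\mu,\mu')+\sum_{S,T}|J-J'|.\tag{6.1}$$

Let $D=\|\sqrt\mu-\sqrt{\mu'}\|_2$, and write $\|v\|_a^2=\sum_Sa(S)v(S)^2$. Then $\|\mu-\mu'\|_1\le2D$. The triangle inequality gives
$$(\sqrt a-\sqrt{a'})^2\le A\big[(\sqrt\mu-\sqrt{\mu'})^2\big],$$
so $\|\sqrt a-\sqrt{a'}\|_2\le D$. Now
$$\sqrt a\,(\sqrt g-\sqrt{g'})=(\sqrt{ag}-\sqrt{a'g'})+(\sqrt{a'}-\sqrt a)\sqrt{g'}.$$
Since $\sqrt{ag}=\min(\sqrt\mu,\sqrt{\lambda a})$, the right side has Euclidean norm at most $3D$. Hence $\|g-g'\|_a\le6D$.

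Because $ag^2\le\lambda\mu$, we have for every $v$
$$\|gAv\|_a^2\le\lambda\sum_S\mu\,A(v^2)=\lambda\|v\|_a^2.$$
Apply this to the identity
$$u-u'=(g-g')(1+Au')+gA(u-u').$$
We obtain
$$\|u-u'\|_a\le\frac{6D}{(1-\lambda)(1-\sqrt\lambda)}\le\frac{12D}{(1-\lambda)^2}.$$
Since $\sum a=1$, it follows that
$$\sum|J-J'|\le\sum a|u-u'|+(\max u')\,\|\mu-\mu'\|_1\le\frac{14D}{(1-\lambda)^2}.$$
With (6.1), this proves the lemma. ∎

*Proof of Theorem 6.1.* (i) By Cramer's rule, the squared entries of $X_S$ are the ratios $\mu_V(T)/\mu_V(S)$ over the neighbours $T$ of $S$. Thus
$$\|X_S\|_F^2=M\,(A\mu_V)(S)/\mu_V(S).$$
Take $\lambda=1/(1+\epsilon)$, and let $\nu_k$ be the measure assigned to $\mu_{V_k}$ by Lemma 6.3. Every set in its support is free and satisfies the required bound.

We use the standard passage from distributions to an online rule. Draw $S_0$ from $\nu_0$. When $V_{k+1}$ is revealed, draw $S_{k+1}$, conditionally on $S_k$, from an optimal coupling of $\nu_k$ and $\nu_{k+1}$. Then $S_k$ has law $\nu_k$ for every $k$. Since $1-\lambda\ge\epsilon/2$, the two lemmas give
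$$\mathbb E|S_{k+1}\setminus S_k|\le\|\theta_k\|_1+56\epsilon^{-2}\|\theta_k\|_2.$$

(ii) Let $Z=\operatorname{span}(e_1,\dots,e_{m-1})$. Alternate between $Z\oplus Re_m$ and $Z\oplus Re_{m+1}$. Each move adds $\pi/2$ to $L_1$ and forces an exchange.

(iii) Let $b=e_m+\dots+e_N$, and present $Z\oplus Rb$. The rule must choose $\{1,\dots,m-1,i\}$ for some $i\ge m$. Next present $Z\oplus R(b-e_i)$, which forces an exchange, and then return to $Z\oplus Rb$. The two moves add
$$2\arcsin\big((N-m+1)^{-1/2}\big)\le\pi(N-m+1)^{-1/2}$$
to $L_1$. Repeat them as often as desired. Since the rule is deterministic, the resulting sequence can be fixed in advance. ∎

Theorem 6.1 counts exchanges and not arithmetic. Its rule solves a transport problem on $\binom Nm$ points, which has size polynomial in $N$ for fixed $m$. We do not know whether the same bound can be attained with work polynomial in both $N$ and $m$.
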